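# A threshold for dimension-free convergence of low-order penalty equations for identity-dominant semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed semidefinite linear complementarity problem with the Cartesian P-property, the penalty equation with exponent $1/k$ and parameter $\lambda$ has error $O(\lambda^{-k})$. We ask whether this holds uniformly in the matrix order $n$. We consider operators within $\varepsilon<1$ of the identity in every Schatten norm and data in the Schatten $p$-unit ball, and put $\gamma=\pi^{-1}\arcsin\varepsilon$. If $k/p>\gamma$, the spectral-norm error is $O(\lambda^{-k})$ uniformly in $n$. If $k/p<\gamma$, the worst-case error of the power penalty for large $\lambda$ is of order $\min\{1,n^{\gamma-k/p+o(1)}\lambda^{-k}\}$, so there is no uniform convergence at any rate. For $p=\infty$ and $\varepsilon\le 1/2$, every admissible penalty function leaves a worst-case error, over all $n$, of $\exp(-\Theta(e^{\pi/\varepsilon}))$ as $\lambda\to\infty$. The upper bounds involving $\gamma$ use Long's recent evaluation of the norm of triangular truncation.

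*Keywords:* Semidefinite linear complementarity problem; Low-order penalty equation; Schatten norm; Stein transformation; Convergence rate

## 1. Introduction

The semidefinite linear complementarity problem (SDLCP) goes back to Kojima et al. [12], and is linked to control theory through the Lyapunov and Stein transformations [7]. Let $\mathbb S$ be a space of $n\times n$ real symmetric matrices with a fixed block-diagonal structure. Given a linear operator $\mathcal L:\mathbb S\to\mathbb S$ and $Q\in\mathbb S$, one seeks $X^*\in\mathbb S$ with

$$X^*\succcurlyeq0,\qquad \mathcal L(X^*)+Q\succcurlyeq0,\qquad\langle \mathcal L(X^*)+Q,X^*\rangle=0.\tag{1}$$

Wang and Yang [15] approximated the linear complementarity problem (LCP) by a power penalty equation. Their method was carried over to nonlinear problems [10] and to second-order cones [8], where smoothed versions have also been analysed [14]. For (1), Zhao, Luo and Xiu [16] introduced the equations

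$$\mathcal L(X_\lambda)+Q-\lambda[g(X_\lambda)]^{1/k}=0,\tag{2}$$

where $\lambda>1$, $k\ge1$, and $g$ is *admissible*, that is:

- (a) $g:\mathbb R\to\mathbb R$ is continuous and non-increasing;
- (b) $g$ vanishes on $[0,\infty)$;
- (c) $g(t)\ge|t|$ on $[-a,0]$ for some $a>0$.

Under the Cartesian P-property of Chen and Qi [3], they proved that $X_\lambda-X^*=O(\lambda^{-k})$.

These results concern one problem at a time, and their constants may depend on its size. This raises a question: can $\lambda$ be chosen independently of $n$, and how does the answer depend on $k$? We study it for the following well-conditioned class.

Fix $0<\varepsilon<1$. Call $\mathcal L(X)=X-\mathcal E(X)$ *$\varepsilon$-dominant* if

$$\|\mathcal E(X)\|_r\le\varepsilon\|X\|_r\qquad(X\in\mathbb S,\ 1\le r\le\infty),$$

where $\|\cdot\|_r$ is the Schatten $r$-norm. Such operators are strongly monotone, so they have the Cartesian P-property. Examples are the Stein transformations $X-AXA^\top$ with $\|A\|_\infty^2\le\varepsilon$.

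For $1\le p\le\infty$, let $e_{n,p}(\lambda)$ be the supremum of $\|X_\lambda-X^*\|_\infty$ over all $\varepsilon$-dominant problems of order at most $n$ with $\|Q\|_p\le1$. Put

$$e_p(\lambda)=\sup_ne_{n,p}(\lambda),\qquad \gamma=\frac{\arcsin\varepsilon}{\pi}\in\Big(0,\frac12\Big).$$

A steep $g$ can imitate a larger $k$. Some of our lower bounds therefore also assume

- (d) $g(t)\le a'|t|$ on $[-1,0]$ for some $a'>0$.

The power penalty $g(t)=\max\{-t,0\}$ satisfies (a)–(d).

For $\varepsilon$-dominant LCPs the rate $\lambda^{-k}$ is always uniform in $n$ (Remark 3.1). For SDLCPs we prove the following.

1. If $k/p>\gamma$, then $e_p(\lambda)=O(\lambda^{-k})$.
2. If $k/p<\gamma$ and (d) holds, then $e_p(\lambda)$ does not tend to zero. The constant in front of $\lambda^{-k}$ grows with $n$, and its growth exponent is exactly $\gamma-k/p$.
3. If $\varepsilon\le1/2$, then for every $k$ and every admissible $g$, all limit points of $e_\infty(\lambda)$ as $\lambda\to\infty$ lie between $\exp(-70e^{\pi/\varepsilon})$ and $\exp(-e^{\pi/\varepsilon}/200)$.

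All lower bounds are realized by Stein transformations, which depend on $\lambda$. Thus, for finite $p$, the order of the penalty decides whether the method converges uniformly at all. In the borderline case $k/p=\gamma$ we determine the constant only up to a factor $\log n$.

The closest earlier work concerns the projection onto the semidefinite cone or, equivalently, the matrix absolute value. This map has a dimension-free Lipschitz constant in the Schatten $q$-norm for $1<q<\infty$ (Davies [4]; see also [2]), but none in the spectral norm (Kato [11]). Aleksandrov and Peller [1] found its sharp double-logarithmic modulus of continuity, and Goulart et al. [6] discuss its expansiveness from a numerical viewpoint. In these results a single projection loses only logarithmic factors. Our main construction shows that one Stein problem can compound such losses into a power of $n$. The matching upper bound uses a theorem from Long's preprint [13], on which Theorems 3.2 and 3.3 do not depend.

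Section 2 collects estimates for Löwner operators and rewrites (1) and (2) as fixed-point equations. Section 3 contains the convergence analysis, and Section 4 gives some numerical values.

We write $\|\cdot\|=\|\cdot\|_\infty$ for the spectral norm and $\circ$ for the entrywise product. We set $t_\pm=\max\{\pm t,0\}$ and $k/\infty=0$. For a real square matrix $B$,
$$\widehat B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$
Its eigenvalues are the singular values of $B$ and their negatives. Finally, $\chi_t$ is the indicator function of $(0,t]$.

## 2. Preliminary results

### 2.1. Löwner operators

For $f:\mathbb R\to\mathbb R$ and symmetric $Z$, the matrix $f(Z)$ is obtained by applying $f$ to the eigenvalues. In particular, $Z_+$ is the projection of $Z$ onto the semidefinite cone.

Let $Z'=U\operatorname{diag}(z_i')U^\top$ and $Z=V\operatorname{diag}(z_j)V^\top$ with $U,V$ orthogonal. If $f(z_i')-f(z_j)=\Omega_{ij}(z_i'-z_j)$ for all $i,j$, then

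$$U^\top\big(f(Z')-f(Z)\big)V=\Omega\circ\big(U^\top(Z'-Z)V\big),\tag{3}$$

since both sides have entries $(f(z'_i)-f(z_j))(U^\top V)_{ij}$. Hence a 1-Lipschitz function gives a 1-Lipschitz operator in the Frobenius norm.

**Theorem 2.1** ([13, Corollary 8.11]). *Let $1<q<\infty$, and let $\mathcal T(B)$ be the lower triangular part of a square matrix $B$ of any order. Then $\|\mathcal T(B)\|_q\le\|B\|_q/\sin(\pi/q)$.*

This is the matrix form of the Hollenbeck–Verbitsky inequality [9]. The use of triangular truncation to estimate the absolute value goes back to [4]. The following form of that argument loses no constant.

**Lemma 2.1.** *For symmetric $Z,Z'$ and $1<q<\infty$,*
$$\|Z'_+-Z_+\|_q\le\|Z'-Z\|_q/\sin(\pi/q).$$

**Proof.** In (3) we may take $\Omega=\int_0^1\Omega^t\,dt$, where $\Omega^t_{ij}=1$ if $tz_i'+(1-t)z_j>0$ and $\Omega^t_{ij}=0$ otherwise.

Fix $t$. Sort the $2n$ numbers $x_i=tz_i'$ and $y_j=-(1-t)z_j$ increasingly, with the $x$'s first in case of ties. Embed an $n\times n$ matrix in a $2n\times2n$ zero matrix by sending row $i$ to the position of $x_i$ and column $j$ to that of $y_j$. This preserves Schatten norms and turns entrywise multiplication by $\Omega^t$ into $\mathcal T$. Apply Theorem 2.1 and integrate. □

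The next lemma is the estimate of Aleksandrov and Peller [1], whose argument also rests on the hyperbolic tangent kernel. We include a proof because we need the leading constant $1/\pi$.

**Lemma 2.2.** *Let $\delta>0$, and let $Z,Z'$ be symmetric with $\|Z\|,\|Z'\|\le R$ and $\|Z'-Z\|\le\delta$. Then*
$$\|Z'_+-Z_+\|\le\delta\Big[1+\frac1\pi+\frac1\pi\log\Big(1+\frac4\pi\operatorname{arsinh}\frac R\delta\Big)\Big].$$

**Proof.** Let $\psi(t)=\sqrt{t^2+\delta^2}$ and $\Lambda=\operatorname{arsinh}(R/\delta)$. Write $z_i'=\delta\sinh x_i$ and $z_j=\delta\sinh y_j$, so that $|x_i|,|y_j|\le\Lambda$. Then (3) holds for $\psi$ with
$$\Omega_{ij}=\tanh\frac{x_i+y_j}2=2\int_0^\infty\frac{\sin((x_i+y_j)\xi)}{\sinh\pi\xi}\,d\xi .$$
In the spectral norm, entrywise multiplication by $\sin((x_i+y_j)\xi)$ has norm at most $1$ by Euler's formula, and at most $2\Lambda\xi$ by the addition formula. Splitting the integral at $1/(2\Lambda)$ and using $\coth x\le1+1/x$ gives
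$$\|\psi(Z')-\psi(Z)\|\le\frac{2\delta}\pi\Big(1+\log\coth\frac\pi{4\Lambda}\Big)\le\frac{2\delta}\pi\Big(1+\log\Big(1+\frac{4\Lambda}\pi\Big)\Big).$$
Both $\psi(Z)-|Z|$ and $\psi(Z')-|Z'|$ lie between $0$ and $\delta I$, so their difference has norm at most $\delta$. The claim follows from $2Z_+=Z+|Z|$. □

For the lower bounds we need pairs whose projections are known exactly. They come from the standard solution of (1) by congruence when $\mathcal L(X)=PXP$ with $P\succ0$.

**Lemma 2.3.** *Let $B\in\mathbb R^{d\times d}$, $\omega>1$ and $(B_\omega)_{ij}=B_{ij}/(1+\omega^{j-i})$. There are symmetric $Z,Z'$ of order $2d$ with*
$$Z'-Z=\widehat B,\qquad Z'_+-Z_+=\widehat{B_\omega},\qquad\|Z\|,\|Z'\|\le\omega^{2d}\|B_\omega\|.$$

**Proof.** Put $D=\operatorname{diag}(\omega^{-1},\dots,\omega^{-d})$, $P=D\oplus D^{-1}$, $K=\widehat{B_\omega}$ and $W=P^{1/2}KP^{1/2}$. Define
$$Z'=P^{-1/2}W_+P^{-1/2}-P^{1/2}W_-P^{1/2},$$
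$$Z=P^{-1/2}W_-P^{-1/2}-P^{1/2}W_+P^{1/2}.$$
In each difference the two terms are positive semidefinite and have product zero, so they are the positive and negative parts. Hence $Z'_+-Z_+=K$ and $Z'-Z=K+PKP$. The latter equals $\widehat B$ because $B_\omega+DB_\omega D^{-1}=B$. The norm bound follows from $\|P^{\pm1}\|=\omega^d$. □

### 2.2. The SDLCP and the penalty equation

From now on $g$ is admissible and $\mathcal L$ is $\varepsilon$-dominant. The function
$$\sigma_\lambda(x)=x+\lambda g(-x)^{1/k}$$
is a continuous increasing bijection of $[0,\infty)$. Its inverse $\eta_\lambda$ is 1-Lipschitz. Applying (c) at $x=(s/\lambda)^k$ gives

$$0\le\eta_\lambda(s)\le(s/\lambda)^k\qquad(0\le s\le\lambda a^{1/k}).\tag{4}$$

The inverse of $t\mapsto t-\lambda g(t)^{1/k}$ is the 1-Lipschitz function $\varphi_\lambda(t)=t_+-\eta_\lambda(t_-)$.

**Lemma 2.4.** *Problems (1) and (2) have unique solutions, characterized by*
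$$X^*=Z^*_+,\quad Z^*=\mathcal E(X^*)-Q,\qquad X_\lambda=\varphi_\lambda(Z_\lambda),\quad Z_\lambda=\mathcal E(X_\lambda)-Q.$$
*For every $r$, these four matrices have Schatten $r$-norm at most $\|Q\|_r/(1-\varepsilon)$. If $\|Q\|\le1$ and $\lambda\ge a^{-1/k}/(1-\varepsilon)$, then for $1\le q\le\infty$,*

$$\|X_\lambda-X^*\|_q\le\|(Z_\lambda)_+-Z^*_+\|_q+\Big(\frac{\|Q\|_{kq}}{(1-\varepsilon)\lambda}\Big)^k.\tag{5}$$

**Proof.** Problem (1) is equivalent to $X^*=(X^*-\mathcal L(X^*)-Q)_+$, and (2) reads $\varphi_\lambda^{-1}(X_\lambda)=\mathcal E(X_\lambda)-Q$. By (3), both fixed-point maps are contractions of $\mathbb S$ in the Frobenius norm.

Since $|\varphi_\lambda(t)|\le|t|$, we have
$$\|X_\lambda\|_r\le\|Z_\lambda\|_r\le\varepsilon\|X_\lambda\|_r+\|Q\|_r,$$
and likewise for $X^*$ and $Z^*$. This gives the norm bounds. Finally, (5) follows from $X_\lambda=(Z_\lambda)_+-\eta_\lambda((Z_\lambda)_-)$ and (4). □

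## 3. Convergence analysis

### 3.1. Upper bounds

**Theorem 3.1.** *There is $C=C(\varepsilon,k,p)$ such that, for all $n$ and all $\lambda\ge a^{-1/k}/(1-\varepsilon)$,*
$$e_{n,p}(\lambda)\le\begin{cases}C\lambda^{-k},&k/p>\gamma,\\[2pt] C\min\{1,\ n^{\gamma-k/p}\log(en)\,\lambda^{-k}\},&k/p\le\gamma.\end{cases}$$

**Proof.** Let $\gamma<1/q\le1/2$, so that $\sin(\pi/q)>\varepsilon$. Since $Z_\lambda-Z^*=\mathcal E(X_\lambda-X^*)$, Lemma 2.1 and (5) give

$$\|X_\lambda-X^*\|\le\|X_\lambda-X^*\|_q\le\frac{\sin(\pi/q)}{\sin(\pi/q)-\varepsilon}\Big(\frac{\|Q\|_{kq}}{(1-\varepsilon)\lambda}\Big)^k.\tag{6}$$

If $k/p>\gamma$, take $q=\max\{2,p/k\}$. Then $\|Q\|_{kq}\le\|Q\|_p\le1$.

If $k/p\le\gamma$, take $1/q=\gamma+(1/2-\gamma)/\log(en)$. Concavity of the sine and Hölder's inequality give
$$\sin\frac\pi q-\varepsilon\ge\frac{1-\varepsilon}{\log(en)},\qquad\|Q\|_{kq}^k\le n^{1/q-k/p}\le\sqrt e\,n^{\gamma-k/p}.$$
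Insert these in (6). Lemma 2.4 also gives $e_{n,p}(\lambda)\le2/(1-\varepsilon)$. □

**Remark 3.1.** For diagonal matrices, that is, for the LCP, the projection is nonexpansive in $\|\cdot\|$. Then (5) bounds the error by $(1-\varepsilon)^{-k-1}\lambda^{-k}$ for all $n$ and $p$.

### 3.2. Construction of Stein problems

We prescribe $Z^*$ and $Z_\lambda$ first, and choose the operator afterwards. Whether this is possible is a matter of counting eigenvalues.

For symmetric $W$ and $u>0$, let $\nu_\pm(W,u)$ be the number of eigenvalues of $\pm W$ that are at least $u$. Put
$$b_\pm(K,H;u)=\nu_\pm(K,u)-\nu_\pm(H,\varepsilon u).$$
The *balance* of a pair $(Z,Z')$ of symmetric matrices consists of the two functions $b_\pm(K,H;\cdot)$ with
$$K=\varphi_\lambda(Z')-Z_+,\qquad H=Z'-Z.$$
An inequality for the balance refers to both signs and all $u>0$. Balances add under direct sums.

**Lemma 3.1.** *Suppose that $(Z,Z')$ has balance at least $\chi_\theta$ for some $\theta>0$. Then there is an $\varepsilon$-dominant Stein problem of the same order with $\|X_\lambda-X^*\|\ge\theta$ and $\|Q\|_p\le2\|Z\|_p$ for all $p$.*

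**Proof.** The balance is nonnegative. So the $i$th largest eigenvalue of $H$, if positive, is at most $\varepsilon$ times the $i$th largest eigenvalue of $K$. The same holds for $-H$ and $-K$.

We can therefore match the nonzero eigenvalues $h_i$ of $H$ one-to-one with eigenvalues $\kappa_i$ of $K$, counted with multiplicity, so that $0<h_i/\kappa_i\le\varepsilon$. Let $(v_i)$ and $(w_i)$ be corresponding orthonormal eigenvectors of $H$ and $K$, and set
$$A=\sum_i(h_i/\kappa_i)^{1/2}v_iw_i^\top,\qquad Q=AZ_+A^\top-Z.$$
Then $\|A\|^2\le\varepsilon$, $AKA^\top=H$ and $\|Q\|_p\le2\|Z\|_p$. Moreover,
$$AZ_+A^\top-Q=Z,\qquad A\varphi_\lambda(Z')A^\top-Q=Z+H=Z'.$$
By Lemma 2.4, $X^*=Z_+$ and $X_\lambda=\varphi_\lambda(Z')$. Thus $X_\lambda-X^*=K$, and $\nu_+(K,\theta)\ge1$. □

The building blocks are pairs that convert many small errors into a few large ones.

**Definition 3.1.** Let $\beta>0$. A pair $(Z,Z')$ is a *$\beta$-amplifier* if there are integers $\mu\ge1$, $N\ge2$ and a number $\tau>0$ such that
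$$b_\pm(K,Z'-Z;\cdot)\ge\mu\,(\chi_1-N\chi_{N^{-\beta}})$$
for every symmetric $K$ with $\|K-(Z'_+-Z_+)\|\le\tau$.

This definition does not involve $\lambda$, $k$ or $g$. The next proof adapts the classical test functions for the norm of the Riesz projection [5,9].

**Lemma 3.2.** *A $\beta$-amplifier exists for every $\beta\in(0,\gamma)$.*

**Proof.** *Step 1: parameters.* Fix $\alpha\in(\beta,\gamma)$, and put
$$\varepsilon'=\sin\pi\alpha<\varepsilon,\qquad c=\cos\pi\alpha,\qquad\rho=(\varepsilon/\varepsilon')^{1/3}>1.$$
Choose $u_0\ge1$ such that

$$u+3\le\rho u,\qquad(\varepsilon u-1)/\varepsilon'\ge\rho^2u\qquad(u\ge u_0).\tag{7}$$

For $0<r<1$, set
$$u_1=\rho^{-2}(1-r)^{-\alpha},\qquad N=1+\Big\lceil\frac4{(1-r)\log\rho}\Big\rceil.$$
Since $\alpha>\beta$, we can fix $r$ so close to $1$ that $u_1/u_0\ge N^\beta$.

*Step 2: symbols.* Let $F(z)=(1-rz)^{-\alpha}$ on the unit circle. Since $|\arg F|\le\pi\alpha/2$,
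$$|F-c\overline F|^2=|F|^2\big(1+c^2-2c\cos(2\arg F)\big)\le(1-c^2)|F|^2=\varepsilon'^2|F|^2.$$
Take a Taylor polynomial $\Phi$ of $F$, of degree $\ell$, with $|\Phi-F|\le1/2$ on the circle. Its coefficients are real and $\Phi(0)=1$. Define
$$f(z)=\Phi(z)-c\Phi(1/z)=\sum_{|l|\le\ell}f_lz^l,\qquad h(z)=\sum_{|l|\le\ell}\frac{f_lz^l}{1+\omega^{-l}}.$$
As $\omega\to\infty$, $h$ tends uniformly to $\Phi-(1+c)/2$. So we can fix $\omega>1$ such that, on the circle,

$$|f|\le\varepsilon'|F|+1,\qquad|h|\ge|F|-2.\tag{8}$$

*Step 3: matrices.* Choose an integer $\mu$ with $4\mu/\pi-1-2\ell\ge\mu$, and put $d=(N-1)\mu$. Let $B=(f_{i-j})_{i,j=1}^d$, and take $(Z,Z')$ from Lemma 2.3.

Let $\Pi$ be the cyclic shift of order $d+\ell$. Then $B$ and $B_\omega$ are the leading $d\times d$ submatrices of $f(\Pi)$ and $h(\Pi)$. The singular values of these two circulants are $|f(\zeta)|$ and $|h(\zeta)|$, where $\zeta^{d+\ell}=1$. Let $M(v)$ be the number of such $\zeta$ with $|F(\zeta)|\ge v$.

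Deleting a row or a column lowers the number of singular values above a given level by zero or one. Suppose $\|K-\widehat{B_\omega}\|\le1$ and $u\ge u_0$. Weyl's inequality, (7) and (8) give

$$\begin{aligned}\nu_\pm(K,u)&\ge M(u+3)-2\ell\ge M(\rho u)-2\ell,\\ \nu_\pm(\widehat B,\varepsilon u)&\le M\big((\varepsilon u-1)/\varepsilon'\big)\le M(\rho^2u).\end{aligned}\tag{9}$$

*Step 4: counting.* On $[0,\pi]$, the function $\vartheta\mapsto|F(e^{i\vartheta})|$ decreases from $\rho^2u_1$ to a value below $1$. Its logarithmic derivative has modulus at most $\alpha/(1-r)\le1/(2(1-r))$. There are three ranges of $u$.

- If $u>u_1$, then $M(\rho^2u)=0$, so $b_\pm(K,\widehat B;u)\ge0$.
- If $u_0\le u\le u_1$, then $\rho u\le|F|<\rho^2u$ on an arc of length at least $2(1-r)\log\rho$. This arc contains at least $d(1-r)(\log\rho)/\pi-1\ge4\mu/\pi-1$ of the points $\zeta$. By (9), $b_\pm(K,\widehat B;u)\ge\mu$.
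- If $u<u_0$, then $b_\pm(K,\widehat B;u)\ge-d=\mu(1-N)$.

Hence $b_\pm(K,\widehat B;\cdot)\ge\mu(\chi_{u_1}-N\chi_{u_0})$. Since $u_0/u_1\le N^{-\beta}$, the pair $(Z/u_1,Z'/u_1)$ is a $\beta$-amplifier with $\tau=1/u_1$. □

We now join scaled copies of one amplifier. The penalty itself supplies the errors at the smallest scale.

**Lemma 3.3.** *Let $(Z,Z')$ be a $\beta$-amplifier of order $n_0$, with constants $\mu,N,\tau$ and $\|Z\|,\|Z'\|\le L$. Let $\lambda\ge\max\{15,a^{-1/k},L/\tau\}$, let $J\ge0$ be an integer, and let $\theta>0$. Suppose that*
$$\theta L\le1,\qquad s:=\sigma_\lambda(20\theta N^{-\beta J}/\varepsilon)\le1.$$
*Then there is an $\varepsilon$-dominant Stein problem of order at most $(n_0+4\mu)N^J$ with $\|X_\lambda-X^*\|\ge\theta$, $\|Q\|\le2\max\{\theta L,s\}$ and*

$$\|Q\|_p\le2\theta Ln_0^{1/p}\sum_{j=0}^{J-1}N^{j(1/p-\beta)}+2(4\mu N^J)^{1/p}s.\tag{10}$$

**Proof.** By (4), $\eta_\lambda(x)\le x/\lambda$ on $[0,1]$. Put $t_j=\theta N^{-\beta j}$. Then
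$$\|t_j^{-1}\varphi_\lambda(t_jZ')-Z'_+\|\le L/\lambda\le\tau,$$
so $(t_jZ,t_jZ')$ has balance at least $\mu(\chi_{t_j}-N\chi_{t_{j+1}})$. Take $N^j$ copies of this pair for each $0\le j<J$. The lower bounds telescope to

$$\mu\chi_\theta-\mu N^J\chi_{t_J}.\tag{11}$$

Next we construct a pair of order $4$ with balance at least $\chi_{t_J}$. Let $t=10t_J$ and
$$Y=t\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus(-sI_2),\qquad Y'=t\begin{pmatrix}1&1\\1&-1\end{pmatrix}\oplus(-sI_2).$$
Since $s\ge\eta_\lambda(s)=2t/\varepsilon$, both matrices have norm $s$. The only nonzero eigenvalue of $Y'-Y$ is $-2t$. The matrix $K=\varphi_\lambda(Y')-Y_+$ has the block $-(2t/\varepsilon)I_2$. Hence $b_-\ge\chi_{2t/\varepsilon}\ge\chi_{t_J}$.

The first block $Y_1'$ of $Y'$ has positive part $(Y_1'+\sqrt2\,tI)/2$. For $v=(1,-1,0,0)^\top/\sqrt2$ we obtain
$$v^\top Kv\ge\frac{\sqrt2-1}2\,t-\frac{\sqrt2\,t}{\lambda}\ge\frac t{10}=t_J.$$
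Hence $b_+\ge\chi_{t_J}$.

Adding $\mu N^J$ copies of $(Y,Y')$ cancels the negative term in (11). The resulting direct sum has order at most $(n_0+4\mu)N^J$ and balance at least $\chi_\theta$. Apply Lemma 3.1 and estimate the norms block by block. □

### 3.3. The threshold

**Theorem 3.2.** *Assume (a)–(d), and let $0<\beta<\gamma$. There are $c,\lambda_0>0$, independent of $n$ and $\lambda$, such that*
$$e_{n,p}(\lambda)\ge c\min\{1,\ n^{(\beta-k/p)_+}\lambda^{-k}\}\qquad(n\ge1,\ \lambda\ge\lambda_0).$$
*The bound already holds for Stein transformations.*

**Proof.** Put $a''=1+(a')^{1/k}$. By (d),

$$\sigma_\lambda(x)\le a''\lambda x^{1/k}\qquad(0\le x\le1).\tag{12}$$

The scalar problem $A=0$, $Q=1$ has error $\eta_\lambda(1)\ge(a''\lambda)^{-k}$. This proves the claim when $\beta\le k/p$, and also for any bounded range of $n$.

Now let $\beta>k/p$. Fix an amplifier from Lemma 3.2, take $\lambda$ as in Lemma 3.3, and let $n\ge n_1:=n_0+4\mu$. Choose $J$ with $n_1N^J\le n<n_1N^{J+1}$, and put
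$$\theta=c_0\min\{1,\ N^{J(\beta-k/p)}\lambda^{-k}\},\qquad0<c_0\le\min\{1/L,\varepsilon/20\}.$$
Since $\beta>1/p$, the sum in (10) is bounded independently of $J$. By (12), the right-hand side of (10) is at most
$$C_1\theta+C_2\big(\lambda^k\theta N^{-J(\beta-k/p)}\big)^{1/k}\le C_1c_0+C_2c_0^{1/k},$$
where $C_1,C_2$ do not depend on $n$, $\lambda$ or $c_0$.

Fix $c_0$ so that this bound is at most $1$, which also forces $s\le1$. Lemma 3.3 gives $e_{n,p}(\lambda)\ge\theta$. Since $N^J>n/(n_1N)$, the theorem follows. □

**Corollary 3.1.** *Assume (a)–(d).*

1. *If $k/p>\gamma$, then $e_p(\lambda)=\Theta(\lambda^{-k})$ as $\lambda\to\infty$.*
2. *If $k/p<\gamma$, then $\liminf_{\lambda\to\infty}e_p(\lambda)>0$. Moreover, for each $\delta>0$ there are $c,C,\lambda_0>0$ such that, for all $n$ and all $\lambda\ge\lambda_0$,*
$$c\min\{1,n^{\gamma-k/p-\delta}\lambda^{-k}\}\le e_{n,p}(\lambda)\le C\min\{1,n^{\gamma-k/p}\log(en)\lambda^{-k}\}.$$
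3. *We have $e_p(\lambda)\to0$ for every $\varepsilon\in(0,1)$ if and only if $k\ge p/2$.*

**Proof.** The two-sided estimates combine Theorems 3.1 and 3.2. For the lower limit in part 2, take $k/p<\beta<\gamma$ in Theorem 3.2 and let $n\to\infty$. Part 3 follows because $\gamma$ ranges over $(0,1/2)$. □

When $k/p=\gamma$, the two theorems give $c\lambda^{-k}\le e_{n,p}(\lambda)\le C\log(en)\lambda^{-k}$ for large $\lambda$. We do not know whether a factor growing with $n$ is needed there.

### 3.4. Data bounded in the spectral norm

For $p=\infty$, no choice of $k$ or $g$ gives uniform convergence. The obstruction is, however, doubly exponentially small in $1/\varepsilon$.

**Theorem 3.3.** *Let $0<\varepsilon\le1/2$ and $k\ge1$, and assume only (a)–(c). Then*
$$\exp\big(-70\,e^{\pi/\varepsilon}\big)\le\liminf_{\lambda\to\infty}e_\infty(\lambda)\le\limsup_{\lambda\to\infty}e_\infty(\lambda)\le\exp\big(-e^{\pi/\varepsilon}/200\big).$$
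*The lower bound already holds for Stein transformations.*

**Proof.** Write $E=e^{\pi/\varepsilon}\ge e^{2\pi}>535$.

*Lower bound.* As in [1], we test with a Hilbert kernel. Let $d=\lceil e^3E\rceil\le20.1E$. Define $B\in\mathbb R^{d\times d}$ by $B_{ij}=1/(i-j)$ for $i\ne j$ and $B_{ii}=0$. Hilbert's inequality gives $\|B\|\le\pi$. Take $\omega=4$. Testing $B_4$ on the all-ones vector gives
$$\|B_4\|\ge\sum_{l=1}^d\Big(1-\frac ld\Big)\frac1l\Big(1-\frac2{1+4^l}\Big)\ge\log d-1-\frac23\ge\frac\pi\varepsilon+\frac43.$$
Also $\|B_4\|\le d$, since its entries have modulus at most $1$.

Put $w=\pi/\varepsilon+1$. If $\|K-\widehat{B_4}\|\le1/3$, then $K$ has an eigenvalue of each sign with modulus at least $w$. Hence
$$b_\pm(K,\widehat B;\cdot)\ge\chi_w-d\chi_{\pi/\varepsilon}.$$
So the pair from Lemma 2.3, divided by $w$, is a $\beta$-amplifier with $\mu=1$ and $N=d$, where $\beta>0$ is defined by $d^{-\beta}=\pi/(\varepsilon w)$. We may take $L=d\,16^d$.

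Let $\theta=32^{-d}$. Then $\theta L\le1/2$ and $\theta\ge e^{-70E}$. For each sufficiently large $\lambda$, continuity of $\sigma_\lambda$ at $0$ lets us choose $J$ in Lemma 3.3 with $s\le1/2$. The resulting problem has $\|Q\|\le1$ and error at least $\theta$.

*Upper bound.* Let $\bar e$ be the upper limit. It is positive by the first part and finite by Lemma 2.4. Consider a problem with $\|Q\|\le1$ and error $\Delta>0$. For large $\lambda$, (5) and Lemma 2.2 with $R=2$ and $\delta=\varepsilon\Delta$ give
$$\Delta\le\varepsilon\Delta\Big[1+\frac1\pi+\frac1\pi\log\Big(1+\frac4\pi\operatorname{arsinh}\frac2{\varepsilon\Delta}\Big)\Big]+\Big(\frac2\lambda\Big)^k.$$
Pass to the limit along problems with $\lambda\to\infty$ and $\Delta\to\bar e$. Dividing by $\varepsilon\bar e$ and rearranging, we find
$$\operatorname{arsinh}\frac2{\varepsilon\bar e}\ge\frac\pi4\big(e^{-\pi-1}E-1\big)\ge0.011E.$$
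Since $\sinh x\ge e^x/4$ for $x\ge1$, it follows that $\bar e\le(8/\varepsilon)e^{-0.011E}$. Finally, $8/\varepsilon=(8/\pi)\log E\le e^{0.006E}$ for $E>535$. □

**Remark 3.2.** The lower bounds also hold on Cartesian products of cones whose orders are bounded independently of $n$ and $\lambda$. Indeed, the direct sum in Lemma 3.3 has blocks of order at most $\max\{n_0,2\}$. In Lemma 3.1, replace $AXA^\top$ by its block-diagonal part $\mathcal E(X)$. Taking this part does not increase Schatten norms, and $\mathcal E(K)=H$ still holds, so the proof is unchanged.

## 4. Numerical illustration

The values in this section are evaluations of the formulas above, not computer experiments. Table 1 lists the critical value $\varepsilon^*=\sin(\pi\min\{k/p,1/2\})$. By Corollary 3.1, the power penalty has the dimension-free rate $\lambda^{-k}$ for $\varepsilon<\varepsilon^*$, and does not converge uniformly for $\varepsilon^*<\varepsilon<1$.

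**Table 1.** Critical values $\varepsilon^*$.

| | $p=2$ | $p=4$ | $p=8$ | $p=16$ | $p=\infty$ |
|---|---|---|---|---|---|
| $k=1$ | 1 | 0.707 | 0.383 | 0.195 | 0 |
| $k=2$ | 1 | 1 | 0.707 | 0.383 | 0 |
| $k=4$ | 1 | 1 | 1 | 0.707 | 0 |

For $p=\infty$ and $\varepsilon=1/2$, the worst-case constant in front of $\lambda^{-k}$ is $n^{1/6+o(1)}$. For $p=\infty$ and $\varepsilon=1/3$, uniform convergence still fails, but Theorem 3.3 places the limiting error below $10^{-26}$.

## References

[1] A.B. Aleksandrov, V.V. Peller, Estimates of operator moduli of continuity, J. Funct. Anal. 261 (2011) 2741–2796.

[2] M. Caspers, S. Montgomery-Smith, D. Potapov, F. Sukochev, The best constants for operator Lipschitz functions on Schatten classes, J. Funct. Anal. 267 (2014) 3557–3579.

[3] X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Program. 106 (2006) 177–201.

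[4] E.B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, J. London Math. Soc. 37 (1988) 148–157.

[5] I. Gohberg, N. Krupnik, Norm of the Hilbert transformation in the $L_p$ space, Funct. Anal. Appl. 2 (1968) 180–181.

[6] P.J. Goulart, Y. Nakatsukasa, N. Rontsis, Accuracy of approximate projection to the semidefinite cone, Linear Algebra Appl. 594 (2020) 177–192.

[7] M.S. Gowda, T. Parthasarathy, Complementarity forms of theorems of Lyapunov and Stein, and related results, Linear Algebra Appl. 320 (2000) 131–144.

[8] Z. Hao, Z. Wan, X. Chi, A power penalty method for second-order cone linear complementarity problems, Oper. Res. Lett. 43 (2015) 137–142.

[9] B. Hollenbeck, I.E. Verbitsky, Best constants for the Riesz projection, J. Funct. Anal. 175 (2000) 370–392.

[10] C. Huang, S. Wang, A power penalty approach to a nonlinear complementarity problem, Oper. Res. Lett. 38 (2010) 72–76.

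[11] T. Kato, Continuity of the map $S\to|S|$ for linear operators, Proc. Japan Acad. 49 (1973) 157–160.

[12] M. Kojima, S. Shindoh, S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J. Optim. 7 (1997) 86–125.

[13] Z. Long, Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections, preprint, arXiv:2610.10158 (2026).

[14] C.T. Nguyen, J.H. Alcantara, Z. Hao, J.-S. Chen, Smoothing penalty approach for solving second-order cone complementarity problems, J. Global Optim. 91 (2025) 39–58.

[15] S. Wang, X.Q. Yang, A power penalty method for linear complementarity problems, Oper. Res. Lett. 36 (2008) 211–214.

[16] C. Zhao, Z. Luo, N. Xiu, Low-order penalty equations for semidefinite linear complementarity problems, Oper. Res. Lett. 44 (2016) 342–347.
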